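# A REVERSE BERNSTEIN INEQUALITY FOR MARKOV CHAINS WITH A SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

We bound from below the moment generating function of a sum of bounded, centered, time-dependent functions of a stationary Markov chain with $\mathcal L_2$-spectral gap $1-\lambda$. The state space is general and reversibility is not assumed. The bound holds for all $t\ge0$. It is the optimal Bennett-type lower bound for independent variables, with the sample size multiplied by $(1-\lambda)/(1+\lambda)$, and this factor is the best possible for every nontrivial reversible chain. We also obtain a Bernstein-type lower bound on tail probabilities, for sample sizes above an explicit threshold and deviations up to a level of optimal order.

*MSC 2020 subject classifications:* Primary 60J05; secondary 60E15, 60F10.
*Keywords and phrases:* Markov chain, Bernstein's inequality, lower bound, relative entropy.

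## 1. Introduction

A concentration inequality says that large deviations are rare, and a converse inequality says how far that statement can be strengthened. Let $Z_1,\dots,Z_n$ be independent and centered, with $|Z_i|\le c$ and average variance $\sigma^2$. For $t\ge0$,

$$\frac{n\sigma^2}{c^2}(e^{-tc}-1+tc)\le\log\mathbb E\,e^{t\sum_iZ_i}\le\frac{n\sigma^2}{c^2}(e^{tc}-1-tc).\tag{1.1}$$

The upper bound yields the inequalities of Bennett (1962) and Bernstein. Lower bounds of this kind underlie the converse exponential inequality of Kolmogorov (1929). Both sides of (1.1) are asymptotic to $n\sigma^2t^2/2$ as $t\to0$, so no independent sequence admits a smaller variance proxy.

Now let $\{X_i\}_{i\ge1}$ be a stationary Markov chain with kernel $P$ and invariant distribution $\pi$. Suppose that its $\mathcal L_2$-spectral gap (Definition 2.1) is at least $1-\lambda$, where $\lambda\in[0,1)$. For functions $f_i:\mathcal X\to[-c,c]$ with $\pi(f_i)=0$, put

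$$S_n=\sum_{i=1}^nf_i(X_i),\qquad \sigma^2=\frac1n\sum_{i=1}^n\pi(f_i^2),\qquad \kappa=\frac{1-\lambda}{1+\lambda}.$$

Building on Lezaud (1998), León and Perron (2004) and Paulin (2015), Jiang, Sun and Fan (2018) proved that

$$\mathbb P\left(\frac{S_n}{n}>\epsilon\right)\le\exp\left(-\frac{n\epsilon^2}{2(\sigma^2/\kappa+A_2c\epsilon)}\right),\qquad A_2\le\frac5{1-\lambda}.\tag{1.2}$$

Their variance proxy $\sigma^2/\kappa$ is optimal in the worst case. We ask about the best case: how much smaller than (1.2) can the tail be if the chain and the functions are chosen as favorably as possible?

For second moments the answer is known. Peligrad (2012, Proposition 13) showed that

$$\kappa n\sigma^2\le\operatorname{Var}(S_n)\le n\sigma^2/\kappa;\tag{1.3}$$

see also Sethuraman and Varadhan (2005). A variance bound, however, gives no lower bound on exponentially small probabilities. Alon et al. (1995) bounded from below the probability that an expander walk stays in sets whose density is large compared with $\lambda$. Dolgopyat and Sarig (2023) studied large deviations of inhomogeneous chains under uniform ellipticity, which a spectral gap does not imply. Zhang and Zhou (2020) derived lower bounds on tails from two-sided bounds on the moment generating function.

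Our first theorem extends the lower bounds in both (1.1) and (1.3).

**Theorem 1.1.** *Let $\{X_i\}_{i\ge1}$ be a stationary Markov chain with $\mathcal L_2$-spectral gap at least $1-\lambda\in(0,1]$. Let $f_i:\mathcal X\to[-c,c]$ satisfy $\pi(f_i)=0$. Then, for all $n\ge1$ and all $t\ge0$,*

$$\log\mathbb E\,e^{tS_n}\ge\kappa\,\frac{n\sigma^2}{c^2}\,(e^{-tc}-1+tc).\tag{1.4}$$

The second theorem is a converse to (1.2). It places the probability in a short window, which a lower bound on the moment generating function alone cannot do.

**Theorem 1.2.** *In the setting of Theorem 1.1, let $\delta\in(0,1)$, and suppose that*

$$0<\epsilon\le\frac{\kappa\sigma^2}{c},\qquad n\epsilon^2\ge\frac{128\,\sigma^2}{\delta^4(1-\lambda)}.$$

*Then, with $h(z)=(1+z)\log(1+z)-z$,*

$$\mathbb P\left((1-\delta)\epsilon<\frac{S_n}n<\epsilon\right)\ge\frac14\exp\left(-\frac{\kappa n\sigma^2}{c^2}\,h\Big(-\frac{c\epsilon}{\kappa\sigma^2}\Big)\right)\ge\frac14\exp\left(-\frac{n\epsilon^2}{2\kappa\sigma^2-c\epsilon}\right).\tag{1.5}$$

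Thus, for fixed $\lambda$, $c$, $\sigma^2$ and $0<\epsilon<\kappa\sigma^2/c$, every such chain and every choice of the $f_i$ satisfy

$$\frac{\epsilon^2}{2(\sigma^2/\kappa+A_2c\epsilon)}\le-\frac1n\log\mathbb P\left(\frac{S_n}n>\epsilon\right)\le\frac{\epsilon^2}{2\kappa\sigma^2-c\epsilon}+o(1)\qquad(n\to\infty).$$

As $\epsilon\to0$, the exponent in (1.2) can therefore be improved by a factor of at most $\kappa^{-2}$.

The third theorem measures the sharpness of these bounds. Write

$$\psi(t)=e^{-t}-1+t,\qquad C_\lambda=\min\left\{\frac{(1+\lambda)^2}{1+\lambda^2},\ \frac{1+\lambda}{2\lambda}\right\}.$$

Then $C_0=1$, $C_\lambda\to1$ as $\lambda\to1$, and $C_\lambda\le1+1/\sqrt2$ for all $\lambda$.

**Theorem 1.3.** *(a) Fix a stationary chain whose invariant distribution is not a point mass and whose $\mathcal L_2$-spectral gap is exactly $1-\lambda\in[0,1]$. Let $k(P)$ be the largest constant that can replace $\kappa$ in (1.4) for all $n$, $c$, $f_i$ and $t$. Then $\kappa\le k(P)\le1-\lambda$. If the chain is reversible, then $k(P)=\kappa$.*

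*(b) For $\lambda\in[0,1)$ and $t>0$, let $G_\lambda(t)$ be the infimum of $(n\sigma^2)^{-1}\log\mathbb E\,e^{tS_n}$ over the setting of Theorem 1.1, with $c=1$ and $\sigma>0$. Then*

$$\kappa\psi(t)\le G_\lambda(t)\le C_\lambda\,\kappa\psi(t),\qquad\lim_{t\to0}\frac{G_\lambda(t)}{\kappa\psi(t)}=1.$$

*(c) For $\lambda\in(0,1)$ there are a chain with gap $1-\lambda$ and a function $f_i=f$ such that*

$$\limsup_{n\to\infty}\frac1n\log\mathbb P\left(\frac{S_n}{n}>\epsilon\right)\le-(1+o(1))\frac{\epsilon^2}{2\kappa\sigma^2}\qquad(\epsilon\to0).$$

*For $\lambda\in[0,1)$ and $C>C_\lambda$ there are a chain with gap at least $1-\lambda$ and a function $f_i=f$, with $c=1$ and $\sigma>0$, such that $S_n\le C\kappa n\sigma^2+1$ almost surely for all $n$.*

Three comments are in order. First, at $\lambda=0$ inequality (1.4) is exactly the lower bound in (1.1), and letting $t\to0$ gives Peligrad's lower bound. By Theorem 1.3(a), an inequality of the form (1.4) holds with a positive constant if and only if the chain has an $\mathcal L_2$-spectral gap.

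Second, (1.4) has no restriction on $t$. The perturbation series behind (1.2) is controlled only for $t$ up to order $(1-\lambda)/c$. At variance $\kappa\sigma^2$, this corresponds to deviations of order $(1-\lambda)^2\sigma^2/c$. Theorem 1.2 reaches $\kappa\sigma^2/c$, and beyond $C_\lambda$ times this level the tail can vanish for large $n$. We do not claim that the sample size threshold in Theorem 1.2 is optimal. Table 1 summarizes the comparison.

**Table 1.** *Bounds for sums of time-dependent functions*

| direction | reference | quantity | variance factor | range |
|---|---|---|---|---|
| upper | Jiang, Sun and Fan (2018) | $\mathbb Ee^{tS_n}$ | $1/\kappa$ | $0\le t<(1-\lambda)/(5c)$ |
| lower | Peligrad (2012) | $\operatorname{Var}(S_n)$ | $\kappa$ | second moment only |
| lower | Theorem 1.1 | $\mathbb Ee^{tS_n}$ | $\kappa$ | all $t\ge0$ |
| lower | Theorem 1.2 | tail | $\kappa$ | $\epsilon\le\kappa\sigma^2/c$, $n$ large |

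Third, for a time-independent function, Jiang, Sun and Fan need only a right spectral gap of $(P+P^*)/2$. Our lower bounds can fail even when this operator has a two-sided gap. Let $X_i=(\xi_{i-1},\xi_i)$ with independent uniform signs $\xi_i$, a chain also considered by Huang and Li (2024, Appendix A). Here $P$ maps the functions $x,y,xy$ to $y,0,0$, so $(P+P^*)/2$ has nontrivial eigenvalues $0$ and $\pm1/2$. Yet $f(x,y)=y-x$ gives $|S_n|\le2$.

Section 2 collects notation and facts about relative entropy. Section 3 constructs a change of measure and deduces the three theorems.

## 2. Preliminaries

The state space $\mathcal X$ is a standard Borel space, and all functions are measurable. We write $\mu(dx,dy)=\pi(dx)P(x,dy)$ for the law of two consecutive states, and $\mathbb P$ for the law of $(X_1,\dots,X_n)$.

### 2.1. Spectral gap and maximal correlation

Let $\Pi g=\pi(g)$, and let $|||\cdot|||_\pi$ be the operator norm on $\mathcal L_2(\pi)$.

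**Definition 2.1.** *The $\mathcal L_2$-spectral gap of $P$ is $1-|||P-\Pi|||_\pi$.*

Equivalently, $|||P-\Pi|||_\pi$ is the maximal correlation between consecutive states. If the gap is at least $1-\lambda$ and $(X,Y)\sim\mu$, then

$$|\operatorname{Cov}(f(X),g(Y))|\le\frac\lambda2\,(\operatorname{Var}_\pi f+\operatorname{Var}_\pi g),\qquad f,g\in\mathcal L_2(\pi).\tag{2.1}$$

We need the upper bound in (1.3) for inhomogeneous chains.

**Lemma 2.1** (Peligrad, 2012, Proposition 13). *Let $Y_1,\dots,Y_n$ be a Markov chain, not necessarily homogeneous, in which consecutive states have maximal correlation at most $r<1$. If the $f_i(Y_i)$ are square integrable, then*

$$\operatorname{Var}\Big(\sum_if_i(Y_i)\Big)\le\frac{1+r}{1-r}\sum_i\operatorname{Var}f_i(Y_i).$$

### 2.2. Relative entropy

Let $D(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\log(d\mathbb Q/d\mathbb P)$. For bounded $Z$, Jensen's inequality gives the Donsker–Varadhan bound

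$$\log\mathbb E\,e^Z\ge\mathbb E_{\mathbb Q}Z-D(\mathbb Q\|\mathbb P).\tag{2.2}$$

For an event $A$ with $\mathbb P(A)>0$, the choice $Z=\mathbb I_A\log(1/\mathbb P(A))$ yields

$$\mathbb Q(A)\log\frac1{\mathbb P(A)}\le D(\mathbb Q\|\mathbb P)+\log2.\tag{2.3}$$

### 2.3. Bennett's function and a conjugate

On $[-1,1]$ we have $h(z)=\sum_{k\ge2}(-z)^k/(k(k-1))$. Hence, for $|z|\le1$ and $s\in[0,1]$,

$$h(\kappa z)\le\kappa h(-|z|),\qquad h(-s|z|)\le z^2h(-s).\tag{2.4}$$

We also use

$$h(-s)\le\frac{s^2}{2-s},\qquad \psi(x)=sx-h(-s)\ \text{ when }s=1-e^{-x},\ x\ge0.\tag{2.5}$$

The inequality follows from $\log(1-s)\le-2s/(2-s)$, and the identity by substitution.

Define

$$\theta(z)=\frac{\kappa h(-|z|)+h(\kappa z)}2,\qquad M(x)=\max_{|z|\le1}\{(1+\kappa z)x-\theta(z)\}.\tag{2.6}$$

Suppose that $0<\lambda<1$. The function $\theta$ is strictly convex, and its derivative

$$\theta'(z)=\frac\kappa2\,[\log(1+\kappa z)-\operatorname{sgn}(z)\log(1-|z|)]$$

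maps $(-1,1)$ onto $\mathbb R$. So $M(0)=0$ and $M'(x)=1+\kappa z$, where the maximizer $z$ has the sign of $x$ and solves

$$e^{2x}=(1+\kappa z)(1+z)\quad(x\le0),\qquad e^{2x}=\frac{1+\kappa z}{1-z}\quad(x\ge0).$$

Put $u(s)=\sqrt{(1-s)(1-\kappa s)}$ for $s\in[0,1)$. Taking $z=-s$ gives

$$M(\log u(s))=\frac{1-\kappa}2\log(1-s)-\kappa s,\qquad M'(\log u(s))=1-\kappa s.\tag{2.7}$$

Solving for $z$ on the positive side gives

$$M'(\log v)=\frac{(1+\kappa)v^2}{v^2+\kappa},\qquad v\ge1.\tag{2.8}$$

## 3. Proofs of Theorems 1.1–1.3

By (2.2) and (2.3), we need a law $\mathbb Q$ that shifts $S_n$ and has small relative entropy. We construct it by prescribing all of its one-dimensional marginals.

### 3.1. Moving the marginals of the chain

Lemma 3.1 gives the construction. It joins together couplings of consecutive states, which Lemma 3.2 provides. Convex duality in turn reduces Lemma 3.2 to an inequality in two real variables, Lemma 3.3.

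**Lemma 3.1.** *Suppose that the gap is at least $1-\lambda>0$. Let $\varphi_i:\mathcal X\to[-1,1]$ satisfy $\pi(\varphi_i)=0$, and let $\eta\in[0,1)$. There is a Markov law $\mathbb Q$ on $\mathcal X^n$, possibly inhomogeneous, under which $X_i$ has density $1+(1-\eta)\kappa\varphi_i$ with respect to $\pi$, each pair $(X_i,X_{i+1})$ has density at least $\eta$ with respect to $\mu$, and*

$$D(\mathbb Q\|\mathbb P)\le(1-\eta)\,\kappa\sum_{i=1}^n\pi\big(h(-|\varphi_i|)\big).\tag{3.1}$$

**Proof of Lemma 3.1.** Put

$$p_i=1+\kappa\varphi_i,\qquad B_i=\kappa\,\pi(h(-|\varphi_i|)),\qquad D_i=\pi(p_i\log p_i)=\pi(h(\kappa\varphi_i)).$$

By (2.4), $D_i\le B_i$. For $i<n$, Lemma 3.2 gives a density $q_i$ with respect to $\mu$, with marginal densities $p_i$ and $p_{i+1}$, such that

$$\mu(q_i\log q_i)\le\tfrac12(B_i+D_i)+\tfrac12(B_{i+1}+D_{i+1}).$$

Let $\tilde p_i=(1-\eta)p_i+\eta$ and $\tilde q_i=(1-\eta)q_i+\eta$, and define

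$$\frac{d\mathbb Q}{d\mathbb P}=\tilde p_1(x_1)\prod_{i<n}\frac{\tilde q_i(x_i,x_{i+1})}{\tilde p_i(x_i)}.$$

A ratio is taken to be $1$ where its denominator vanishes. Since $\tilde q_i$ has marginal densities $\tilde p_i$ and $\tilde p_{i+1}$, this is a Markov law with marginals $\tilde p_i\pi$ and pair laws $\tilde q_i\mu$.

The function $(q,p)\mapsto q\log(q/p)$ is jointly convex and vanishes at $(1,1)$. Therefore

$$\begin{aligned}
D(\mathbb Q\|\mathbb P)&=\pi(\tilde p_1\log\tilde p_1)+\sum_{i<n}\mu\Big(\tilde q_i\log\frac{\tilde q_i}{\tilde p_i}\Big)\\
&\le(1-\eta)\Big[D_1+\sum_{i<n}\big(\mu(q_i\log q_i)-D_i\big)\Big]\\
&\le(1-\eta)\Big[\sum_{i=1}^nB_i-\frac{B_1-D_1}2-\frac{B_n-D_n}2\Big].
\end{aligned}$$

This implies (3.1). □

The next lemma uses the classical duality for minimum relative entropy with given marginals; compare Csiszár (1975). We include the argument in the form needed here.

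**Lemma 3.2.** *Suppose that the gap is at least $1-\lambda>0$. Let $\varphi_1,\varphi_2:\mathcal X\to[-1,1]$ have mean zero, and put $p_j=1+\kappa\varphi_j$. There is a probability density $q$ with respect to $\mu$ such that $q\mu$ has marginals $p_1\pi$ and $p_2\pi$, and*

$$\mu(q\log q)\le\pi(\theta(\varphi_1))+\pi(\theta(\varphi_2)).$$

**Proof of Lemma 3.2.** If $\lambda=0$, then $\mu=\pi\otimes\pi$, and $q(x,y)=p_1(x)p_2(y)$ works by (2.4). Assume that $\lambda>0$.

For $q\in\mathcal L_1(\mu)$, let $J(q)=\mu(q\log q-q+1)$ if $q\ge0$, and $J(q)=\infty$ otherwise. Let $T:\mathcal L_1(\mu)\to\mathcal L_1(\pi)^2$ be the bounded linear map that sends $q$ to its two marginal densities. Define

$$H(w)=\inf\{J(q):Tq=w\}.$$

The sublevel sets of $J$ are convex, closed and uniformly integrable, hence weakly compact. So the infimum is attained when it is finite, and the sublevel sets of $H$ are weakly compact. Thus $H$ is convex and lower semicontinuous, with $H\ge0$ and $H(1,1)=0$.

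For bounded $f,g$, put $W(x,y)=f(x)+g(y)$. The conjugate of $H$ at $(f,g)$ is $\sup_q\{\mu(qW)-J(q)\}=\mu(e^W)-1$. By the Fenchel–Moreau theorem,

$$H(p_1,p_2)=\sup_{f,g\text{ bounded}}\{\pi(p_1f)+\pi(p_2g)-\mu(e^W)+1\}.\tag{3.2}$$

Fix $f,g$, and let $\alpha$ be the function of Lemma 3.3. Replacing $(f,g)$ by $(f-m,g+m)$ for a constant $m$ does not change the expression in braces. By the intermediate value theorem, we may therefore assume that $\pi(\alpha(f))=0$. Then (2.1) gives

$$\mathbb E[\alpha(f(X))\,\alpha(g(Y))]+\frac\lambda2\big[\pi(\alpha(f)^2)+\pi(\alpha(g)^2)\big]\ge0.$$

Integrating (3.3) below at $(f(X),g(Y))$ and using (2.6), we obtain

$$\mu(e^W)-1\ge\pi(M(f))+\pi(M(g))\ge\pi(p_1f)+\pi(p_2g)-\pi(\theta(\varphi_1))-\pi(\theta(\varphi_2)).$$

By (3.2), $H(p_1,p_2)\le\pi(\theta(\varphi_1))+\pi(\theta(\varphi_2))$. A minimizer $q$ has $\mu(q)=1$, so $J(q)=\mu(q\log q)$. □

It remains to construct $\alpha$. It grows like $\sqrt{|x|}$, and the idea of applying a spectral gap to such a transform is familiar from the extrapolation argument of Matoušek (1997). The specific choice below retains the exact constants.

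**Lemma 3.3.** *Let $0<\lambda<1$. There is a continuous, strictly increasing function $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$ such that, for all $x,y\in\mathbb R$,*

$$e^{x+y}-1\ge M(x)+M(y)+\alpha(x)\alpha(y)+\frac\lambda2\big(\alpha(x)^2+\alpha(y)^2\big).\tag{3.3}$$

**Proof of Lemma 3.3.** On the negative half-line we choose $\alpha$ to give equality when $x=y$. For $s\in[0,1)$, define $a=a(s)\ge0$ by

$$(1+\lambda)a^2=u^2-1-2M(\log u)=\kappa s^2-(1-\kappa)\big(s+\log(1-s)\big).\tag{3.4}$$

Here $u=u(s)$, and the second equality uses (2.7). Since $1-\kappa=2\lambda/(1+\lambda)$,

$$(1+\lambda)^2a^2=s^2\Big(1+2\lambda\sum_{k\ge1}\frac{s^k}{k+2}\Big).$$

So $a$ is smooth, with $a(0)=0$ and $a'>0$. Put $\omega=-u'/a'>0$. Differentiating (3.4) and using (2.7) gives $(1+\lambda)aa'=-s(1-\kappa s)u'/u$, that is,

$$\frac a\omega=\frac{s(1-\kappa s)}{(1+\lambda)u}.\tag{3.5}$$

Consequently,

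$$\begin{aligned}
\omega^2&=\frac{1-s}{1-\kappa s}\Big(1+2\lambda\sum_{k\ge1}\frac{s^k}{k+2}\Big)\\
&=1-\frac1{1-\kappa s}\left[\Big(1-\kappa-\frac{2\lambda}3\Big)s+2\lambda\sum_{k\ge2}\frac{s^k}{(k+1)(k+2)}\right].
\end{aligned}$$

All coefficients in the bracket are positive. Hence $\omega$ is decreasing and $0<\omega\le1$. This has two consequences:

$$|u(s)-u(r)|\le|a(s)-a(r)|\quad\text{for }s,r\in[0,1),\tag{3.6}$$

$$s\mapsto u(s)+\frac{a(s)+b}{\omega(s)}\ \text{ is nondecreasing for each }b\ge0.\tag{3.7}$$

For (3.7), the derivative is $a'(1/\omega-\omega)+(a+b)(1/\omega)'\ge0$.

To parametrize the positive half-line, set

$$v=u+\frac{a+a/\lambda}\omega,\qquad\beta=\frac{1-\lambda}\lambda.$$

By (3.7) with $b=0$, and because $a/\omega$ is strictly increasing, $v$ is strictly increasing. By (3.5),

$$uv=(1-\kappa s)(1+\beta s).\tag{3.8}$$

As $s$ runs over $[0,1)$, $u$ decreases from $1$ to $0$, and so $v$ increases from $1$ to $\infty$. Define

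$$\alpha(\log u(s))=-a(s),\qquad\alpha(\log v(s))=a(s)/\lambda.$$

This function is continuous and strictly increasing, and it vanishes at $0$.

With $\rho(x)=\frac12+M(x)+\frac\lambda2\alpha(x)^2$, inequality (3.3) reads

$$e^{x+y}-\alpha(x)\alpha(y)\ge\rho(x)+\rho(y).\tag{3.9}$$

By (3.4), $\rho(\log u)=(u^2-a^2)/2$. By symmetry there are three cases.

*Case I: $x=\log u(s)$ and $y=\log u(r)$.* The left side of (3.9) minus the right side equals

$$\tfrac12\big[(a(s)-a(r))^2-(u(s)-u(r))^2\big],$$

which is nonnegative by (3.6).

*Case II: $x=\log u(s)$ and $y=\log v(r)$.* We must show that $F(s,r)\ge\rho(\log v(r))$, where

$$F(s,r)=u(s)v(r)+\frac{a(s)a(r)}\lambda-\frac{u(s)^2-a(s)^2}2.$$

Using $u'=-\omega a'$, we find

$$\partial_sF(s,r)=a'(s)\,\omega(s)\left[u(s)+\frac{a(s)+a(r)/\lambda}{\omega(s)}-v(r)\right].$$

The bracket vanishes at $s=r$ and is nondecreasing in $s$ by (3.7). Hence $F(s,r)\ge F(r,r)$.

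Both $F(r,r)$ and $\rho(\log v(r))$ equal $1/2$ at $r=0$. Their derivatives in $r$ are, respectively,

$$uv'+\frac{aa'}\lambda\qquad\text{and}\qquad M'(\log v)\frac{v'}v+\frac{aa'}\lambda.$$

Since $v'\ge0$, it suffices to show that $uv\ge M'(\log v)$. By (2.8), this is equivalent to $uv(1+\kappa-uv)\le\kappa u^2$.

From (3.8) and the identity $\beta-\kappa=\kappa(1+\beta)$, we get $1+\kappa-uv=\kappa(1-r)(1-\beta r)$. Therefore

$$uv(1+\kappa-uv)=\kappa u^2(1-\beta^2r^2)\le\kappa u^2,$$

as required.

*Case III: $x=\log v(s)$ and $y=\log v(r)$.* Case II with $s=0$ gives $\rho(\log v)\le v-\frac12$. Also, $u+a\ge1$ by (3.6), so $v\ge u+a+a/\lambda\ge1+a/\lambda$. Hence

$$\begin{aligned}
v(s)v(r)-\frac{a(s)a(r)}{\lambda^2}&\ge v(s)v(r)-(v(s)-1)(v(r)-1)\\
&=v(s)+v(r)-1\ \ge\ \rho(x)+\rho(y).
\end{aligned}$$

This completes the proof. □

### 3.2. Proofs of Theorems 1.1 and 1.2

For $s\in[0,1]$, apply Lemma 3.1 with $\varphi_i=sf_i/c$. By (2.4), the resulting law satisfies

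$$\mathbb E_{\mathbb Q}S_n=(1-\eta)\frac{\kappa n\sigma^2}c\,s,\qquad D(\mathbb Q\|\mathbb P)\le(1-\eta)\frac{\kappa n\sigma^2}{c^2}\,h(-s).\tag{3.10}$$

**Proof of Theorem 1.1.** Take $\eta=0$ and $s=1-e^{-tc}$. By (2.2), (3.10) and (2.5),

$$\log\mathbb E\,e^{tS_n}\ge\frac{\kappa n\sigma^2}{c^2}\big(tcs-h(-s)\big)=\frac{\kappa n\sigma^2}{c^2}\,\psi(tc).\qquad\square$$

**Proof of Theorem 1.2.** Take $\eta=\delta/2$ and $s=c\epsilon/(\kappa\sigma^2)$, so that $\mathbb E_{\mathbb Q}S_n=(1-\eta)n\epsilon$. We first show that $S_n$ concentrates under $\mathbb Q$.

The marginal densities of $\mathbb Q$ lie in $[\eta,2]$. They therefore define the same square-integrable functions as $\pi$, and $\operatorname{Var}_{\mathbb Q}g(X_i)\le2\operatorname{Var}_\pi g$. Suppose that $f(X_i)$ and $g(X_{i+1})$ have mean $0$ and variance $1$ under $\mathbb Q$. The pair law dominates $\eta\mu$, so (2.1) gives

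$$\mathbb E_{\mathbb Q}\big(f(X_i)-g(X_{i+1})\big)^2\ge\eta(1-\lambda)(\operatorname{Var}_\pi f+\operatorname{Var}_\pi g)\ge\eta(1-\lambda).$$

Thus consecutive states have maximal correlation at most $1-\eta(1-\lambda)/2$ under $\mathbb Q$. By Lemma 2.1,

$$\operatorname{Var}_{\mathbb Q}(S_n)\le\frac{8n\sigma^2}{\eta(1-\lambda)}.$$

The event in (1.5) is $A=\{|S_n-\mathbb E_{\mathbb Q}S_n|<\eta n\epsilon\}$. Chebyshev's inequality and the assumption on $n\epsilon^2$ give

$$\mathbb Q(A^c)\le\frac{8\sigma^2}{\eta^3(1-\lambda)n\epsilon^2}\le\eta.$$

In particular, $\mathbb P(A)>0$. Since $\eta<1/2$, (2.3) and (3.10) yield

$$\log\frac1{\mathbb P(A)}\le\frac{\kappa n\sigma^2}{c^2}\,h(-s)+2\log2.$$

This is the first inequality in (1.5). The second follows from (2.5). □

### 3.3. Proof of Theorem 1.3

**Proof of part (a).** Theorem 1.1 gives $k(P)\ge\kappa$ when $\lambda<1$, and Jensen's inequality gives it when $\lambda=1$. Conversely, letting $t\to0$ in the definition of $k(P)$ shows that

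$$\operatorname{Var}(S_n)\ge k(P)\sum_i\pi(f_i^2)$$

for bounded centered $f_i$. By approximation, the same holds for all centered $f_i\in\mathcal L_2(\pi)$. Take $n=2$ and unit vectors $f_1,f_2$ with $\langle f_1,Pf_2\rangle_\pi$ approaching $-\lambda$. This gives $k(P)\le1-\lambda$.

If $P$ is reversible, then $\zeta\lambda$ belongs to its spectrum on the centered functions for some $\zeta\in\{-1,1\}$. Take $f_i=(-\zeta)^ig$, where $g$ runs through unit approximate eigenvectors for $\zeta\lambda$. Then $\operatorname{Cov}(f_i(X_i),f_j(X_j))\to(-\lambda)^{|i-j|}$. Hence $k(P)\le n^{-1}\sum_{i,j\le n}(-\lambda)^{|i-j|}$, and the right side tends to $\kappa$ as $n\to\infty$. □

**Proof of parts (b) and (c).** The lower bound on $G_\lambda$ is Theorem 1.1. The remaining claims come from three examples, each with $c=1$.

*Independent variables, for $\lambda=0$.* For small $d>0$, let $f=-1$ with probability $d/(1+d)$, and $f=d$ otherwise. Then $\sigma^2=d$, $S_n\le n\sigma^2$ and $\mathbb Ee^{tf}=1+d\psi(t)+O(d^2)$. Letting $d\to0$ settles the case $\lambda=0$. From now on, $\lambda>0$.

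*A two-state chain.* Let

$$P=\begin{pmatrix}0&1\\ \lambda&1-\lambda\end{pmatrix},\qquad f=(1,-\lambda).$$

Then $\pi=(\lambda,1)/(1+\lambda)$, $\pi(f)=0$ and $\sigma^2=\lambda$. The chain is reversible with second eigenvalue $-\lambda$, so its gap is $1-\lambda$.

The limit $\Lambda(t)=\lim_nn^{-1}\log\mathbb Ee^{tS_n}$ is the logarithm of the Perron eigenvalue of $(e^{tf(x)}P(x,y))_{x,y}$. That eigenvalue is the positive root of

$$r^2-(1-\lambda)e^{-\lambda t}r-\lambda e^{(1-\lambda)t}=0.$$

With $\tau=(1+\lambda)t/2$, solving gives

$$\Lambda(t)=\kappa\tau+L(e^{-\tau}),\qquad L(y)=\frac12\log\lambda+\operatorname{arsinh}\frac{(1-\lambda)y}{2\sqrt\lambda}.$$

The function $L$ is concave on $[0,\infty)$, with $L(1)=0$, $L'(1)=\kappa$ and $L''(1)=-\kappa^3$. By concavity of $L$ and convexity of $\psi$,

$$\Lambda(t)\le\kappa\psi(\tau)\le\frac{1+\lambda}{2\lambda}\,\kappa\sigma^2\psi(t).$$

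Expanding at $t=0$,

$$\Lambda(t)=\frac{(\kappa-\kappa^3)\tau^2}2+O(t^3)=\frac{\kappa\sigma^2t^2}2+O(t^3).$$

This proves the limit in (b). Chernoff's bound with $t=\epsilon/(\kappa\sigma^2)$ then proves the first claim in (c). Finally, the first state is never visited twice in a row, so

$$S_n\le\frac{(1-\lambda)n}2+1=\frac{1+\lambda}{2\lambda}\,\kappa n\sigma^2+1.$$

*A three-state chain.* Fix $0<b<\lambda^2$. For small $d>0$, let

$$P=\begin{pmatrix}1-d&d&0\\1-b&0&b\\0&1&0\end{pmatrix},\qquad f=(d,-1,1).$$

This chain is reversible, with $\pi$ proportional to $(1,\ d/(1-b),\ bd/(1-b))$, and $\pi(f)=0$. As $d\to0$, its nontrivial eigenvalues tend to $\pm\sqrt b$. Its gap is therefore at least $1-\lambda$ for small $d$.

Let $K(x,y)=e^{tf(x)}P(x,y)$ and $w=(1,e^{-t},1)^\top$. Then, coordinatewise,

$$Kw=\big(e^{dt}(1-d+de^{-t}),\ e^{-t},\ 1\big)^\top\le e^{d\psi(t)}w.$$

Since $e^{-t}\le w\le1$, it follows that $\mathbb Ee^{tS_n}=\pi K^n\mathbf 1\le e^{t+nd\psi(t)}$. Thus $G_\lambda(t)\le(d/\sigma^2)\psi(t)$. Every visit to the third state is followed by a visit to the second, so also $S_n\le nd+1$. Finally,

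$$\lim_{b\uparrow\lambda^2}\ \lim_{d\to0}\frac d{\sigma^2}=\lim_{b\uparrow\lambda^2}\frac{1-b}{1+b}=\frac{(1+\lambda)^2}{1+\lambda^2}\,\kappa.$$

Taking the better of the last two examples gives the upper bound in (b) and the second claim in (c). □
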